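# Sharp Error Bounds for the Deficiency-Based Partial Information Decomposition of Multivariate Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bivariate partial information decomposition (PID) splits what two variables reveal about a message into unique, redundant and synergistic parts. For jointly Gaussian vectors, Venkatesh and Schamberg proposed a convex program that approximates the PID based on deficiency. They proved one-sided bounds, left open whether the result is non-negative, and assessed its accuracy against the BROJA PID. We determine the worst-case accuracy of this approximation over all Gaussian systems with nonsingular covariance. In every dimension it recovers at least half of the true redundancy, and the constant 1/2 is optimal already for a two-dimensional message. Its unique and redundant parts are always non-negative, but its synergy can approach minus one half of the total information. We also show that the true deficiency-based redundancy of such a system is at most the geometric mean of the BROJA redundancy and union information. The two exact PIDs therefore differ in each part by at most a quarter of the total information, and this constant is optimal too. Finally, we characterize when the approximate deficiency is exact and determine, up to closure, all normalized errors that occur.

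## I. Introduction

Two variables $X$ and $Y$ can inform us about a message $M$ in several ways. Think of two microphones recording a conversation. A speaker heard by only one of them supplies *unique* information, and a speaker heard by both supplies *redundant* information. A speaker who becomes audible only after one recording is used to cancel noise in the other supplies *synergistic* information. A partial information decomposition (PID) measures these contributions [1]; see [11] for a recent review.

Two PIDs grounded in decision theory are the $\sim$-PID, or BROJA PID, of Bertschinger et al. [2] and the deficiency-based $\delta$-PID of Banerjee et al. [3]. For Gaussians with scalar $M$, both reduce to a simple formula of Barrett [4]. Venkatesh and Schamberg [5] showed that this reduction fails for vector $M$, and introduced a convex approximation of the $\delta$-PID, called the $\widehat\delta_G$-PID. They proved that it never overestimates redundancy, and found no negative component in 80,000 random systems. Having no other baseline, they compared it numerically with the $\sim$-PID. They left open whether it is always non-negative and when it is exact.

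Later work has concentrated on the Gaussian $\sim$-PID. It was computed numerically in [6], shown to have a Gaussian optimizer in [7], and recently solved in closed form [8], [9]. The $\delta$- and $\sim$-PIDs are known to be ordered [3] and to be limits of one Lagrangian family [10], and the examples in [6] show that the $\widehat\delta_G$- and $\sim$-PIDs can differ visibly. To our knowledge, neither the worst-case error of the approximation nor the worst-case gap between the two exact Gaussian PIDs has been determined.

We determine both, for Gaussians with nonsingular covariance. (1) Section III-A shows that the $\widehat\delta_G$-PID loses at most half of the redundancy. A matching example, which opens Section III, also disproves non-negativity. (2) Section III-B gives a sharp upper bound on the $\delta$-redundancy in terms of the $\sim$-PID. Both results rest on a lower bound for deficiency that holds against all channels, Gaussian or not. Section IV describes which errors occur, and Section V lists open questions.

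## II. Three Gaussian PIDs and Their Known Relations

A *Gaussian system* is a triple $(M,X,Y)$ of jointly Gaussian vectors, of dimensions $d_M,d_X,d_Y$, whose joint covariance is positive definite. Logarithms are natural and $\mathbf I$ is the identity matrix. Write $I_X=I(M;X)$, $I_Y=I(M;Y)$ and $I_{XY}=I(M;(X,Y))$. The four atoms of each decomposition below satisfy

$$I_X=UI_X+RI,\qquad I_Y=UI_Y+RI,\qquad I_{XY}=UI_X+UI_Y+RI+SI. \tag{1}$$

Thus $RI$ determines the other atoms. Lowering $RI$ by some amount lowers $SI$, and raises both unique informations, by that amount.

**Remark 1.** All quantities below are unchanged by invertible affine maps applied separately to $M$, $X$ and $Y$. We may therefore take each vector to have mean zero and identity covariance. In these coordinates, put

$$A=\mathbb E[XM^{\mathsf T}],\quad C=\mathbb E[YM^{\mathsf T}],\quad S_X=\mathbf I-A^{\mathsf T}A,\quad S_Y=\mathbf I-C^{\mathsf T}C.$$

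The positive definite matrices $S_X$ and $S_Y$ are the covariances of $M$ given $X$ and given $Y$.

**Definition 1** ($\delta$-PID [3])**.** The deficiency of $X$ with respect to $Y$ is

$$\delta(M:Y\setminus X)=\inf_{P_{Y'|X}}\ \mathbb E_{P_M}\big[D(P_{Y|M}\,\|\,P_{Y'|X}\circ P_{X|M})\big], \tag{2}$$

where the infimum is over all channels. Put $R_Y=I_Y-\delta(M:Y\setminus X)$, define $R_X$ symmetrically, and set $RI_\delta=\min\{R_X,R_Y\}$.

**Definition 2** ($\widehat\delta_G$-PID [5])**.** Choose

$$\widehat T\in\operatorname*{argmin}_{TT^{\mathsf T}\preceq \mathbf I}\ \|TA-C\|_F^2. \tag{3}$$

Let $\widehat\delta_G(M:Y\setminus X)$ be the objective of (2) at the channel $\mathcal N(\widehat TX,\ \mathbf I-\widehat T\widehat T^{\mathsf T})$. Put $\widehat R_Y=I_Y-\widehat\delta_G(M:Y\setminus X)$, define $\widehat R_X$ symmetrically, and set $\widehat{RI}=\min\{\widehat R_X,\widehat R_Y\}$.

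Appendix A checks that this is the definition of [5] in the coordinates of Remark 1, and that the choice of minimizer does not matter.

**Definition 3** ($\sim$-PID [2])**.** Let $\widetilde{UI}_Y=\inf_Q I_Q(M;Y\mid X)$, taken over all laws $Q$ with $Q_{MX}=P_{MX}$ and $Q_{MY}=P_{MY}$. The other atoms follow from (1). The *union information* is $I_\cup=\widetilde{UI}_X+\widetilde{UI}_Y+\widetilde{RI}$, and it satisfies $I_\cup\le I_{XY}$.

**Theorem 1** (Kolchinsky [8, Thm. 4]; Sheelo, Golan and Pakman [9, Thm. 1])**.** *For a Gaussian system, let $\lambda_i$ be the eigenvalues of $S_X^{-1}S_Y$. Then*

$$\widetilde{UI}_X=\tfrac12\sum_i\max\{\log\lambda_i,0\},\qquad \widetilde{UI}_Y=\tfrac12\sum_i\max\{-\log\lambda_i,0\}.$$

The known comparisons between the three redundancies are

$$\widehat{RI}\le RI_\delta\qquad\text{and}\qquad \widetilde{RI}\le RI_\delta. \tag{4}$$

The first [5, Prop. 5] holds because Definition 2 uses one particular channel, so that $\widehat R_Y\le R_Y$. The second is [3, Cor. 27], stated there for finite alphabets. In general, it follows by taking $P_{Y'|X}=Q_{Y|X}$ in (2) and applying data processing to $I_Q(M;Y\mid X)=D(Q\,\|\,P_{MX}Q_{Y|X})$. Since deficiencies and the atoms of the $\sim$-PID are non-negative, (1) and (4) show that the $\delta$-PID is non-negative.

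## III. Main Results

We begin with a system on which the approximation has negative synergy.

*Counterexample.* Let $n\ge10$ and $0<\epsilon\le1$. With $M_1,M_2,Z_1,Z_2,Z_3$ i.i.d. $\mathcal N(0,1)$, take $M=[M_1,M_2]$ and

$$X=\big[\,nM_1+Z_1,\ \ \sqrt{\epsilon/n}\,M_2+Z_2\,\big],\qquad Y=nM_1+\epsilon M_2+Z_3. \tag{5}$$

Appendix A shows that

$$\delta(M:Y\setminus X)\le\tfrac12\log(1+\epsilon^2),\qquad \widehat\delta_G(M:Y\setminus X)\ge\tfrac12\log\frac{\epsilon n}{6},\qquad \widehat{SI}\le\tfrac12\log\frac{18}{\epsilon n}. \tag{6}$$

The synergy is therefore negative at $\epsilon=1$, $n=20$, and it is unbounded below as $n$ grows. Moreover, the true deficiency can be arbitrarily small while its approximation is arbitrarily large. ∎

The first coordinate of $X$ already simulates $Y$ well, and the second is almost pure noise. Program (3) nevertheless mixes in the second coordinate, because this slightly improves the fit of the conditional mean. The added noise is small compared with the variance of $Y$, but much larger than the variance of $Y$ given $M$.

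### A. How Much Redundancy Can the Approximation Lose?

As $n\to\infty$, the approximation loses half of the redundancy of (5). No Gaussian system is worse.

**Theorem 2** (Sharp approximation ratio)**.** *Every Gaussian system satisfies $\frac12R_Y\le\widehat R_Y\le R_Y$, and likewise for $X$. Hence*

$$\tfrac12\,RI_\delta\ \le\ \widehat{RI}\ \le\ RI_\delta. \tag{7}$$

*The constant $\frac12$ cannot be increased, even when $(d_M,d_X,d_Y)=(2,2,1)$ and $X$ and $Y$ are independent given $M$.*

An exact solution of the convex programs of [5] thus certifies that the true redundancy lies in $[\widehat{RI},\,2\widehat{RI}]$, whatever the dimensions and signal-to-noise ratios.

**Corollary 3** (Signs of the atoms)**.** *For every Gaussian system, $\widehat{UI}_X$, $\widehat{UI}_Y$ and $\widehat{RI}$ are non-negative. The infimum of $\widehat{SI}/I_{XY}$ over Gaussian systems is $-\frac12$.*

To prove Theorem 2, we must show that no channel, however nonlinear, performs much better than the one selected by (3). We do this by adding noise to the message.

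**Lemma 4** (A lower bound on deficiency)**.** *For a Gaussian system and any $d_M\times d_M$ matrix $G\succeq0$,*

$$2R_Y\ \le\ \operatorname{Tr}\{G(S_X^{-1}-\mathbf I)\}+\log\det(\mathbf I+G)-\log\det(S_Y+G). \tag{8}$$

The last two terms equal $2I(M+N;Y)$, where $N\sim\mathcal N(0,G)$ is independent noise. The first term bounds how strongly any simulator built from $X$ can react to this perturbation of $M$. The proof, in Appendix B, combines two standard facts: log-convexity of Laplace transforms and the variational lower bound on mutual information [12].

Theorem 2 and Corollary 3 are proved in Appendix C. The argument has three ingredients.

1. The Lagrange multiplier of (3) gives a formula for $\widehat R_Y$, and identifies directions in which the simulator retains everything that $X$ reveals.
2. Triangularizing a matrix built from this multiplier produces a suitable noise covariance $G$.
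3. A Cauchy–Schwarz inequality for determinants bounds the last term of (8). The square in that inequality is the source of the factor 2.

The same multiplier tells us when there is no error.

**Proposition 5** (Cases of agreement)**.** *For a Gaussian system, let $\Pi$ be the orthogonal projection onto the row space of $A$.*

*(a) We have $\widehat\delta_G(M:Y\setminus X)=\delta(M:Y\setminus X)$ if and only if $\Pi C^{\mathsf T}C\Pi\preceq A^{\mathsf T}A$.*

*(b) If $A$ and $C$ both have rank at most one, then the $\widehat\delta_G$-PID equals the $\delta$-PID.*

The proof is in Appendix D. Part (b) covers $d_M=1$ and $d_X=d_Y=1$, so the dimensions of the counterexample are the smallest possible.

### B. How Far Apart Are the $\delta$-PID and the $\sim$-PID?

A comparison of the $\widehat\delta_G$-PID with the $\sim$-PID, as in [5] and [6], mixes approximation error with a difference of definitions. We now bound the latter.

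**Theorem 6** (Geometric-mean bound)**.** *Every Gaussian system satisfies*

$$\delta(M:X\setminus Y)+\delta(M:Y\setminus X)\ \ge\ \Big(\sqrt{I_\cup}-\sqrt{\widetilde{RI}}\Big)^2. \tag{9}$$

*Consequently,*

$$\widetilde{RI}\ \le\ RI_\delta\ \le\ \sqrt{\widetilde{RI}\cdot I_\cup}\ \le\ \widetilde{RI}+\tfrac14I_{XY}. \tag{10}$$

*For each $\alpha\in(0,1)$, there is a sequence of Gaussian systems with $d_M=d_X=d_Y=2$ and $I_\cup=I_{XY}$ along which $\widetilde{RI}/I_{XY}\to\alpha^2$, while $RI_\delta/I_{XY}$ and $\widehat{RI}/I_{XY}$ both tend to $\alpha$. In particular, $\alpha=\frac12$ shows that the constant $\frac14$ is optimal.*

The proof, in Appendix E, applies Lemma 4 in the generalized eigenbasis used in [8], [9]. By Theorem 1, the bounds in (9) and (10) are in closed form.

## IV. The Range of Attainable Errors

The experiments of [5] divide each atom by $I_{XY}$ and plot the result on a simplex. We ask what such plots would show if they included every Gaussian system: (Q1) Given the true normalized PID, which errors are possible? (Q2) Given the normalized $\sim$-redundancy, which approximate redundancies are possible?

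**Theorem 7.** *Let the system range over all Gaussian systems of all finite dimensions.*

*(a) The closure of the set of vectors $(UI_{\delta X},\,UI_{\delta Y},\,RI_\delta,\,SI_\delta;\ RI_\delta-\widehat{RI})/I_{XY}$ is*

$$\big\{(u,v,r,s;\eta):\ u,v,r,s\ge0,\ \ u+v+r+s=1,\ \ 0\le\eta\le r/2\big\}.$$

*(b) The closure of the set of pairs $(\widetilde{RI},\widehat{RI})/I_{XY}$ is*

$$\big\{(x,y):\ 0\le x\le1,\ \ x/2\le y\le\sqrt x\big\}.$$

The proof is in Appendix F.

Part (a) answers (Q1): even knowing the entire true normalized PID does not allow (7) to be improved. The normalized estimate is $(u+\eta,\,v+\eta,\,r-\eta,\,s-\eta)$. Up to closure, the estimates therefore fill a bipyramid, namely the convex hull of the simplex and the extra point $(\frac12,\frac12,\frac12,-\frac12)$.

Part (b) answers (Q2). In particular,

$$-\tfrac12I_{XY}\ \le\ \widehat{RI}-\widetilde{RI}\ \le\ \tfrac14I_{XY},$$

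and both constants are optimal. In our examples, the left extreme arises at high signal-to-noise ratio and is due to approximation error. The right extreme arises at low signal-to-noise ratio and is due to the difference of definitions.

## V. Summary and Open Questions

For Gaussian systems, the one-sided guarantee of [5] strengthens to a factor-two guarantee on redundancy, and no better factor holds. The approximate synergy can be negative, and a small true deficiency does not imply a small approximate one. The two exact PIDs differ by at most $I_{XY}/4$ in each atom.

Three questions remain. Does another weighting of the least-squares objective in (3) achieve a ratio above $\frac12$? What is the joint range of $\widetilde{RI}$, $RI_\delta$ and $\widehat{RI}$? For which non-Gaussian distributions does the geometric-mean bound hold?

## Appendix A: Preliminary Derivations

### 1. The approximation in standard coordinates

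Let $H_X,H_Y$ be the gains of the original channels from $M$, and let $\Sigma_M,\Sigma_X,\Sigma_Y$ be the marginal covariances. The program of [5, Def. 6] minimizes

$$\big\|\Sigma_Y^{-1/2}(T_0H_X-H_Y)\Sigma_M^{1/2}\big\|_F^2\quad\text{subject to}\quad T_0\Sigma_XT_0^{\mathsf T}\preceq\Sigma_Y,$$

and uses the noise covariance $\Sigma_Y-T_0\Sigma_XT_0^{\mathsf T}$. Definition 2 results from the substitutions

$$T=\Sigma_Y^{-1/2}T_0\Sigma_X^{1/2},\qquad A=\Sigma_X^{-1/2}H_X\Sigma_M^{1/2},\qquad C=\Sigma_Y^{-1/2}H_Y\Sigma_M^{1/2}.$$

Any two standardizations differ by orthogonal maps, which preserve (3).

Throughout the appendices, put

$$B=\widehat TA,\qquad \Sigma=\mathbf I-BB^{\mathsf T}\succ0,\qquad \Lambda=(C-B)B^{\mathsf T}.$$

The matrix $B$ is unique, being the Euclidean projection of $C$ onto a compact convex set. The composite channel in Definition 2 is $\mathcal N(BM,\Sigma)$, so it does not depend on the choice of $\widehat T$.

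### 2. The score of a channel

Given $P_{Y'|X}$, let $q(\cdot|m)$ be the density of the absolutely continuous part of the law of $Y'$ given $M=m$. Let $p$ be the density of $Y$. Subtracting the objective of (2) from $I_Y$ gives the *score*

$$\mathbb E\log\frac{q(Y|M)}{p(Y)}\in[-\infty,I_Y]. \tag{11}$$

Thus $R_Y$ is the supremum of all scores, and $\widehat R_Y$ is the score of the channel in Definition 2. Since

$$\mathbb E[(Y-BM)(Y-BM)^{\mathsf T}]=\Sigma-\Lambda-\Lambda^{\mathsf T}, \tag{12}$$

inserting the Gaussian densities in (11) gives

$$\widehat R_Y=-\tfrac12\log\det\Sigma+\operatorname{Tr}\{\Sigma^{-1}\Lambda\}. \tag{13}$$

### 3. Reduction and optimality conditions

If $A=0$, then $q$ does not depend on $m$, and $R_Y=\widehat R_Y=0$. Otherwise, let the columns of $O$ be an orthonormal basis of the row space of $A$, so that $\Pi=OO^{\mathsf T}$. Replace $M$ by $O^{\mathsf T}M$, which replaces $(A,C)$ by $(AO,CO)$.

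The law of $X$ given $M$ depends only on $O^{\mathsf T}M$, so $I_X$ and all scores are unchanged. The objective of (3) changes by a constant. Hence this reduction preserves $R_Y$ and $\widehat R_Y$, and in all cases

$$R_Y\le I(\Pi M;Y). \tag{14}$$

After the reduction, $A$ has full column rank. A matrix $B'$ equals $TA$ for some contraction $T$ exactly when $B'^{\mathsf T}B'\preceq A^{\mathsf T}A$. For the "if" direction, take $T=B'(A^{\mathsf T}A)^{-1}A^{\mathsf T}$.

Therefore $B$ minimizes $\|B'-C\|_F^2$ under this convex constraint, which $B'=0$ satisfies strictly. The Karush–Kuhn–Tucker conditions [13, Sec. 5.9] provide $\Gamma\succeq0$ such that

$$C=B(\mathbf I+\Gamma),\qquad (A^{\mathsf T}A-B^{\mathsf T}B)\,\Gamma=0. \tag{15}$$

In particular, $\Lambda=B\Gamma B^{\mathsf T}\succeq0$.

### 4. Details of the counterexample

Put $v=n^2+1+\epsilon^2$. For the system (5),

$$e^{2I_X}=(n^2+1)(1+\epsilon/n),\qquad e^{2I_Y}=v,\qquad e^{2I_{XY}}=(2n^2+1)(1+\epsilon/n)+\epsilon^2(n^2+1). \tag{16}$$

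Hence $I_{XY}-I_X\le\frac12\log3$.

Let $Y'=X_1+\epsilon Z$, where $Z$ is a new standard Gaussian. The resulting composite channel is $P_{Y|M_1}$, so its divergence in (2) is $I(M_2;Y\mid M_1)=\frac12\log(1+\epsilon^2)$. This is the first bound in (6).

In standard coordinates, $A=\operatorname{diag}(a_1,a_2)$ and $C=(c_1,c_2)$, where

$$a_1^2=\frac{n^2}{n^2+1},\qquad a_2^2=\frac{\epsilon}{n+\epsilon},\qquad (c_1,c_2)=\frac{(n,\epsilon)}{\sqrt v}.$$

Program (3) is a least-squares problem on the unit disc. Its solution has entries $t_i(\mu)=a_ic_i/(a_i^2+\mu)$, for a multiplier $\mu\ge0$ with $\mu(\|t(\mu)\|^2-1)=0$. It follows that $\Lambda=\mu\|t(\mu)\|^2=\mu$.

Let $\mu_0=a_2^2/4\le\epsilon/(4n)$. Using $(1+x)^{-2}\ge1-2x$ and $n\ge10$, we find

$$v\,t_1(\mu_0)^2\ \ge\ n^2+1-\frac{\epsilon n}{2}(1+n^{-2})^2\ \ge\ n^2+1-0.52\,\epsilon n,$$

$$v\,t_2(\mu_0)^2=\tfrac{16}{25}\,\epsilon(n+\epsilon)\ \ge\ 0.64\,\epsilon n.$$

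Since $0.12\,\epsilon n>\epsilon^2$, we get $\|t(\mu_0)\|>1$. The norm decreases with the multiplier, so $\mu>\mu_0$.

Here $\Sigma$ is a scalar, and (12) gives $\Sigma\ge2\mu$. By (13),

$$\widehat R_Y\ \le\ -\tfrac12\log(2\mu_0)+\tfrac12\ =\ \tfrac12\log\frac{2e(n+\epsilon)}{\epsilon}\ \le\ \tfrac12\log\frac{6n}{\epsilon}. \tag{17}$$

Together with $I_Y\ge\log n$, this proves the second bound in (6). The third follows because (1) gives

$$\widehat{SI}=I_{XY}-I_X-I_Y+\widehat{RI}\ \le\ I_{XY}-I_X-\widehat\delta_G(M:Y\setminus X).$$

## Appendix B: Proof of Lemma 4

Put $J_X=S_X^{-1}-\mathbf I=A^{\mathsf T}(\mathbf I-AA^{\mathsf T})^{-1}A$ and $u(x)=A^{\mathsf T}(\mathbf I-AA^{\mathsf T})^{-1}x$. Since $P_{X|M=m}=\mathcal N(Am,\mathbf I-AA^{\mathsf T})$,

$$\frac{dP_{X|M=m}}{dP_{X|M=0}}(x)=\exp\big(m^{\mathsf T}u(x)-\tfrac12m^{\mathsf T}J_Xm\big).$$

Fix any channel $P_{Y'|X}$. Under $M=0$, let $\nu_y$ be the conditional law of $X$ given $Y'=y$, and let $q_0$ be the density of the absolutely continuous part of the law of $Y'$. With the convention $0\cdot\infty=0$, we may take

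$$q(y|m)=q_0(y)\,e^{-m^{\mathsf T}J_Xm/2}\int e^{m^{\mathsf T}u(x)}\,\nu_y(dx).$$

By Cauchy–Schwarz, for every $w$,

$$q(y|m)^2\le q(y|m+w)\,q(y|m-w)\,e^{w^{\mathsf T}J_Xw}. \tag{18}$$

Let $N\sim\mathcal N(0,G)$ be independent of $(M,Y)$. Then

$$\mathbb E\log\frac{q(Y|M)}{p(Y)}\ \overset{(a)}{\le}\ \mathbb E\log\frac{q(Y|M+N)}{p(Y)}+\tfrac12\operatorname{Tr}\{GJ_X\}\ \overset{(b)}{\le}\ I(M+N;Y)+\tfrac12\operatorname{Tr}\{GJ_X\}.$$

Step (a) uses (18) with $w=N$ and the symmetry of $N$. For (b), each $q(\cdot|m)$ integrates to at most one. The ratio of $q(Y|M+N)$ to the true conditional density of $Y$ given $M+N$ therefore has mean at most one, so its logarithm has non-positive mean. This also shows that the logarithms above have integrable positive parts.

Finally, $2I(M+N;Y)=\log\det(\mathbf I+G)-\log\det(S_Y+G)$. Taking the supremum over channels proves (8). ∎

## Appendix C: Proofs of Theorem 2 and Corollary 3

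By Appendix A.3, we may assume that $A$ has full column rank $d=d_M$ and that (15) holds. Define

$$F=B^{\mathsf T}B,\qquad S=\mathbf I-F,\qquad J=S^{-1}-\mathbf I=B^{\mathsf T}\Sigma^{-1}B,$$

$$L=(\mathbf I+\Gamma)^{-1},\qquad K=L+F,\qquad \Xi=\Gamma(\mathbf I+L)=L^{-1}-L,\qquad \xi=\operatorname{Tr}\{\Xi J\}.$$

Then $0\prec S\preceq\mathbf I$, $K\succ0$, $L\Gamma=\mathbf I-L$ and $0\preceq\Xi\preceq2\Gamma$. The matrices $\Gamma$, $L$ and $\Xi$ commute with each other, but need not commute with $F$.

Since $\det\Sigma=\det S$, equations (13) and (15) give

$$2\widehat R_Y=-\log\det S+2\operatorname{Tr}\{\Gamma J\}\ \ge\ -\log\det S+\xi.$$

To prove $R_Y\le2\widehat R_Y$, it therefore suffices to show that

$$R_Y\le-\log\det S+\xi. \tag{19}$$

### 1. Choosing the noise covariance

**Lemma 8.** *Let $\Phi=KS^{-1}\Gamma$. There is a symmetric matrix $\Theta$ such that*

*(i) $0\preceq\Theta\preceq K^{-1}$;*

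*(ii) the range of $\Theta$ lies in the range of $\Gamma$;*

*(iii) $\det(\mathbf I-\Phi+K\Theta)=1$;*

*(iv) $\operatorname{Tr}\{K\Theta\}=d-\operatorname{Tr}L+\xi$.*

*Proof.* We first locate the eigenvalues of $\Phi$. From $K=\mathbf I+L-S$ we get $KS^{-1}=L+(\mathbf I+L)J$. Hence

$$(\mathbf I+L)^{-1}\,\Phi\,(\mathbf I+L)=\big[(\mathbf I+L)^{-1}L+J\big]\,\Xi.$$

Moving one factor $\Xi^{1/2}$ from the right to the left preserves the characteristic polynomial. So $\Phi$ has the same eigenvalues as

$$\Psi=\mathbf I-L+\Xi^{1/2}J\,\Xi^{1/2}\succeq0.$$

Let $\Delta=L^{-1}\Xi=L^{-2}-\mathbf I$. By (15),

$$B\Delta B^{\mathsf T}=CC^{\mathsf T}-BB^{\mathsf T}\preceq\Sigma.$$

Thus $\Sigma^{-1/2}B\Delta^{1/2}$ is a contraction, which gives $\Delta^{1/2}J\Delta^{1/2}\preceq\mathbf I$. Multiplying on both sides by $L^{1/2}$ yields $\Xi^{1/2}J\,\Xi^{1/2}\preceq L$, and so $\Psi\preceq\mathbf I$. The eigenvalues of $\Phi$ are therefore real, lie in $[0,1]$, and sum to $d-\operatorname{Tr}L+\xi$.

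Now let $W=K^{-1/2}\Phi K^{1/2}$. It vanishes on the subspace $\mathcal U=K^{-1/2}\ker\Gamma$. Its eigenvalues are real, so an orthonormal basis of $\mathcal U$ extends to an orthonormal basis of $\mathbb R^d$ in which $W$ is upper triangular. To obtain the extension, apply Schur triangularization to the compression of $W$ to $\mathcal U^\perp$.

Let $W_0$ be the diagonal part of $W$ in this basis. It is symmetric, satisfies $0\preceq W_0\preceq\mathbf I$, and vanishes on $\mathcal U$. Set

$$\Theta=K^{-1/2}W_0K^{-1/2}.$$

Property (i) is immediate. The symmetric matrix $\Theta$ vanishes on $\ker\Gamma$, which gives (ii). Finally, $K\Theta-\Phi=K^{1/2}(W_0-W)K^{-1/2}$ is nilpotent, which gives (iii) and (iv). ∎

### 2. Bounding the three terms

We apply Lemma 4 with $G=S\Theta S$. We will use the inequality

$$\log\det K+\log\det P\le\operatorname{Tr}\{KP\}-d\qquad(P\succ0), \tag{20}$$

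which is $\log x\le x-1$ summed over the eigenvalues of $KP$.

*First term.* By (15), $(S-S_X)\Gamma=0$. Property (ii) then gives $S\Theta=S_X\Theta$, so $G=S_X\Theta S_X$. Consequently $\operatorname{Tr}\{GS_X^{-1}\}=\operatorname{Tr}\{S\Theta\}$. Since $S-S^2=F-F^2\succeq0$, property (i) yields

$$\operatorname{Tr}\{G(S_X^{-1}-\mathbf I)\}=\operatorname{Tr}\{\Theta(S-S^2)\}\le\operatorname{Tr}\{K^{-1}(F-F^2)\}. \tag{21}$$

*Second term.* We have

$$\log\det(\mathbf I+G)\ \overset{(a)}{\le}\ \log\det(\mathbf I+\Theta)\ \overset{(b)}{\le}\ -\log\det K+\operatorname{Tr}F+\xi. \tag{22}$$

Step (a) uses $\det(\mathbf I+G)=\det(\mathbf I+\Theta^{1/2}S^2\Theta^{1/2})$ and $S^2\preceq\mathbf I$. Step (b) uses (20) and (iv).

*Third term.* By (15), $S_Y=\mathbf I-L^{-1}FL^{-1}$. Therefore

$$S_YL=L-F-\Gamma F=S-\Gamma K,\qquad LS_YL=L^2-F.$$

Consider the $2d\times d$ matrices

$$\Omega_1=\begin{bmatrix}S_Y^{1/2}\\ \Theta^{1/2}S\end{bmatrix},\qquad \Omega_2=\begin{bmatrix}S_Y^{1/2}LK^{-1}\\ \Theta^{1/2}\end{bmatrix}.$$

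The preceding identities give

$$\begin{aligned}
\Omega_1^{\mathsf T}\Omega_1&=S_Y+G,\\
\Omega_2^{\mathsf T}\Omega_2&=K^{-1}(L^2-F)K^{-1}+\Theta\ \succ\ 0,\\
\Omega_1^{\mathsf T}\Omega_2&=SK^{-1}-\Gamma+S\Theta=SK^{-1}(\mathbf I-\Phi+K\Theta).
\end{aligned}$$

By (iii), $\det(\Omega_1^{\mathsf T}\Omega_2)=\det S/\det K$. The Cauchy–Binet formula and Cauchy–Schwarz give

$$\det(\Omega_1^{\mathsf T}\Omega_2)^2\le\det(\Omega_1^{\mathsf T}\Omega_1)\,\det(\Omega_2^{\mathsf T}\Omega_2).$$

Take logarithms, and apply (20) and (iv) with $P=\Omega_2^{\mathsf T}\Omega_2$. The result is

$$-\log\det(S_Y+G)\le-2\log\det S+\log\det K+\operatorname{Tr}\{K^{-1}(L^2-F)\}-\operatorname{Tr}L+\xi. \tag{23}$$

*The sum.* Inserting (21)–(23) into (8) gives

$$2R_Y\le-2\log\det S+2\xi+\operatorname{Tr}\{K^{-1}(L^2-F^2)\}-\operatorname{Tr}\{L-F\}.$$

The last two terms cancel, because $2(L^2-F^2)=K(L-F)+(L-F)K$. This proves (19), and hence $R_Y\le2\widehat R_Y$. Exchanging $X$ and $Y$ in the original system and taking minima proves (7).

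### 3. Sharpness and signs

In (5), fix $\epsilon=1$ and let $n\to\infty$. By (16), each of $I_X$, $I_Y$ and $I_{XY}$ equals $\log n+O(1)$. The same then holds for $\widetilde{RI}$, $RI_\delta$, $R_X$ and $R_Y$, because they all lie between $I_X+I_Y-I_{XY}$ and $I_{XY}$. By (7) and (17),

$$\tfrac12\log n-O(1)\ \le\ \widehat{RI}\ \le\ \widehat R_Y\ \le\ \tfrac12\log n+O(1). \tag{24}$$

Hence $\widehat{RI}/RI_\delta\to\frac12$, which completes the proof of Theorem 2.

For Corollary 3, inequality (7) gives $\widehat{RI}\ge0$. By (1) and (4), the approximate unique informations are at least the true ones. Also,

$$\widehat{SI}=SI_\delta-(RI_\delta-\widehat{RI})\ge-\tfrac12RI_\delta\ge-\tfrac12I_{XY}.$$

By (1) and (24), $\widehat{SI}/I_{XY}\to-\frac12$ along the sequence above. ∎

## Appendix D: Proof of Proposition 5

*(a)* If $A=0$, both conditions hold. Otherwise, apply the reduction of Appendix A.3. We must show that $\widehat R_Y=R_Y$ if and only if $C^{\mathsf T}C\preceq A^{\mathsf T}A$ in the reduced system.

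If the inequality holds, then $B=C$. The simulation of the reduced channel is exact, so $\widehat R_Y=R_Y$.

If it fails, then $B\Gamma=C-B\ne0$, so $\Lambda=B\Gamma B^{\mathsf T}$ is nonzero and positive semidefinite. Divide the simulator's output by a scalar $\theta>0$. This replaces $q(y|m)$ by $\theta^{d_Y}q(\theta y|m)$. The derivative of the score at $\theta=1$ is

$$d_Y-\operatorname{Tr}\big\{\Sigma^{-1}\mathbb E[(Y-BM)Y^{\mathsf T}]\big\}=d_Y-\operatorname{Tr}\{\Sigma^{-1}(\Sigma-\Lambda)\}=\operatorname{Tr}\{\Sigma^{-1}\Lambda\}>0.$$

Some $\theta>1$ therefore gives a larger score, and $R_Y>\widehat R_Y$.

*(b)* If $A=0$, then $\widehat R_Y=R_Y$. If $A$ has rank one, the reduced message and $\Gamma$ are scalar. When $\Gamma=0$, we have $B=C$ and again $\widehat R_Y=R_Y$. When $\Gamma>0$, equation (15) gives $B^{\mathsf T}B=A^{\mathsf T}A$, and (13) gives $\widehat R_Y\ge I_X$.

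In every case, the original system satisfies $\widehat R_Y\ge\min\{R_Y,I_X\}\ge RI_\delta$. Symmetrically, $\widehat R_X\ge RI_\delta$. With (4), this gives $\widehat{RI}=RI_\delta$. ∎

## Appendix E: Proof of Theorem 6

### 1. The inequalities

Diagonalize $S_X$ and $S_Y$ simultaneously by congruence, and scale each coordinate so that the larger of its two diagonal entries is one. This gives an invertible matrix $V=[V_1\ V_2]$ and diagonal matrices $0\prec D_1,D_2\preceq\mathbf I$ with

$$S_X=V\operatorname{diag}(\mathbf I,D_2)V^{\mathsf T},\qquad S_Y=V\operatorname{diag}(D_1,\mathbf I)V^{\mathsf T}.$$

One block may be empty. By Theorem 1 and (1),

$$2\widetilde{UI}_Y=-\log\det D_1,\qquad 2\widetilde{UI}_X=-\log\det D_2,\qquad 2\widetilde{RI}=-\log\det(V^{\mathsf T}V).$$

Put $\tau_i=\operatorname{Tr}\{\mathbf I-V_i^{\mathsf T}V_i\}$. From $1-x\le-\log x$ we obtain

$$\tau_1+\tau_2=\operatorname{Tr}\{\mathbf I-V^{\mathsf T}V\}\le2\widetilde{RI}. \tag{25}$$

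Fix $t\in(0,1]$ and apply Lemma 4 with $G=\frac{1-t}{t}V_1V_1^{\mathsf T}$. Then

$$\begin{aligned}
2R_Y&\overset{(a)}{\le}\frac{1-t}{t}\tau_1+\log\det\big(t\mathbf I+(1-t)V_1^{\mathsf T}V_1\big)-\log\det\big(tD_1+(1-t)\mathbf I\big)+2\widetilde{RI}\\
&\overset{(b)}{\le}\frac{1-t}{t}\tau_1-(1-t)\tau_1-t\log\det D_1+2\widetilde{RI}\\
&=\frac{(1-t)^2}{t}\tau_1+2t\,\widetilde{UI}_Y+2\widetilde{RI}.
\end{aligned}$$

Step (a) uses $V_1^{\mathsf T}S_X^{-1}V_1=\mathbf I$ and $S_Y+G=V\operatorname{diag}(D_1+\frac{1-t}{t}\mathbf I,\ \mathbf I)V^{\mathsf T}$; the powers of $t$ from the two determinants cancel. Step (b) uses $\log x\le x-1$ for the first determinant and concavity of the logarithm for the second.

Add the symmetric bound for $R_X$ and use (25):

$$R_X+R_Y\le\Big(\frac{(1-t)^2}{t}+2\Big)\widetilde{RI}+t\big(\widetilde{UI}_X+\widetilde{UI}_Y\big)=\frac{\widetilde{RI}}{t}+t\,I_\cup.$$

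Choose $t=(\widetilde{RI}/I_\cup)^{1/2}$, or let $t\to0$ if $\widetilde{RI}=0$. This gives

$$R_X+R_Y\le2\sqrt{\widetilde{RI}\cdot I_\cup}.$$

Since $I_X+I_Y=I_\cup+\widetilde{RI}$, this is (9). It also gives the middle inequality of (10), because $RI_\delta\le\frac12(R_X+R_Y)$. The outer inequalities follow from (4) and from $\sqrt{ab}\le a+b/4$.

### 2. Sharpness

We use two independent scalar systems in which $X$ and $Y$ have opposite roles, as in [6, Example 8]. Let $0<h<1$, let $M_1,M_2,Z_1,\dots,Z_4$ be i.i.d. $\mathcal N(0,1)$, and set

$$\begin{aligned}
Y_1&=hM_1+\sqrt{1-h^2}\,Z_1,&\qquad X_1&=\alpha Y_1+\sqrt{1-\alpha^2}\,Z_2,\\
X_2&=hM_2+\sqrt{1-h^2}\,Z_3,&\qquad Y_2&=\alpha X_2+\sqrt{1-\alpha^2}\,Z_4.
\end{aligned}$$

Then $A=h\operatorname{diag}(\alpha,1)$ and $C=h\operatorname{diag}(1,\alpha)$. The two Markov chains and Theorem 1 give

$$I_{XY}=I_\cup=-\log(1-h^2),\qquad \widetilde{RI}=-\log(1-\alpha^2h^2).$$

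For every contraction $T$, the $(1,1)$ entry of $C-TA$ is at least $h(1-\alpha)$. The choice $T=\operatorname{diag}(1,\alpha)$ attains this value and makes all other entries zero, so it solves (3). Thus $B=\alpha h\,\mathbf I$. By (13) and symmetry,

$$\widehat R_X=\widehat R_Y=-\log(1-\alpha^2h^2)+\frac{\alpha(1-\alpha)h^2}{1-\alpha^2h^2}.$$

As $h\to0$, we obtain $\widetilde{RI}/I_{XY}\to\alpha^2$ and $\widehat{RI}/I_{XY}\to\alpha$. Inequalities (4) and (10) then force $RI_\delta/I_{XY}\to\alpha$. ∎

## Appendix F: Proof of Theorem 7

Theorems 2 and 6, together with (4), show that every system lies in the stated regions. It remains to approach every point of them.

Define the *profile* of a system to be

$$\big(I_X,\ I_Y,\ \widetilde{RI},\ I(\Pi M;Y),\ \widehat R_X,\ \widehat R_Y\big)\big/I_{XY}\ \in[0,1]^6.$$

The denominator and all six numerators add when independent systems are concatenated. For the mutual informations this is standard, and for $\widetilde{RI}$ it follows from Theorem 1. For $\widehat R_X$ and $\widehat R_Y$, note that $A$ and $C$ are block diagonal. Deleting the off-diagonal blocks of $T$ preserves feasibility in (3) and does not increase the objective, so (3) splits over the blocks.

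Concatenating $k$ copies of one system with $l$ copies of another averages their profiles with weights proportional to $kI_{XY}$ and $lI'_{XY}$. Such weights are dense. Hence the closure $\mathcal P$ of the set of profiles is compact and convex.

Let $\mathcal P_0\subseteq\mathcal P$ be the convex subset on which the sixth coordinate is at most the fifth. Along any sequence of profiles converging to a point of $\mathcal P_0$, the ratio $\widehat{RI}/I_{XY}$ tends to the sixth coordinate.

Let $\mathcal P_1\subseteq\mathcal P_0$ be the convex subset on which the third and fourth coordinates agree. By (4) and (14),

$$\widetilde{RI}\le RI_\delta\le I(\Pi M;Y).$$

So along any sequence converging to a point of $\mathcal P_1$, the ratio $RI_\delta/I_{XY}$ tends to that common coordinate. The vector in part (a) then converges to an affine function of the limiting profile.

*(a)* The stated region is the convex hull of the five vectors in the table below. It suffices to obtain each from a point of $\mathcal P_1$. In the first four rows, $M,Z,Z'$ are independent standard scalar Gaussians. Limits are taken as $n\to\infty$, along a subsequence if necessary.

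| System | Limiting $(u,v,r,s;\eta)$ |
|---|---|
| $X=M+Z,\quad Y=Z'$ | $(1,0,0,0;\,0)$ |
| $X=Z',\quad Y=M+Z$ | $(0,1,0,0;\,0)$ |
| $X=M+nZ,\quad Y=Z+Z'/n^2$ | $(0,0,0,1;\,0)$ |
| $X=nM+Z,\quad Y=nM+Z'$ | $(0,0,1,0;\,0)$ |
| System (5) with $\epsilon=1$ | $(0,0,1,0;\,\frac12)$ |

In the first three rows, one of $A$ and $C$ vanishes, so the last four coordinates of the profile are zero. In the third row, $I_X\to0$ and $I_Y=0$, while $X-nY=M-Z'/n$ shows that $I_{XY}\to\infty$.

In the fourth row, $A=C$. All six numerators equal $I_X$, and $I_X/I_{XY}\to1$.

In the last row, $\Pi=\mathbf I$. By Appendix C.3, the first four coordinates tend to $1$, the sixth tends to $\frac12$, and the fifth has limit at least $\frac12$. All five limiting profiles thus lie in $\mathcal P_1$.

*(b)* Project $\mathcal P_0$ onto its third and sixth coordinates. The table supplies the points $(0,0)$, $(1,1)$ and $(1,\frac12)$. Appendix E.2 supplies $(\alpha^2,\alpha)$ for every $\alpha\in(0,1)$. The projection is convex, and the convex hull of these points is $\{(x,y):0\le x\le1,\ x/2\le y\le\sqrt x\}$. ∎
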